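# Limits of Power-Mean Smoothing for Learned Projections at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneous–monotone radial inverse (HM-RI) networks learn the projection used in monotone optimisation, with minima and maxima replaced by power means of sharpness $p$. They are known to be universal once $p$ is large enough. We ask how large $p$ must be when width, depth and wiring are all free. We fix the constraint level and measure the worst-case relative error on a box $[x_{\min},1]^n$. In every fixed dimension $n\ge 10$, the best attainable error is $\Theta(\log\log p/p)$ as $p\to\infty$. Deep networks therefore improve on the $\log p/p$ bound given by the known grid construction, but they cannot reach the rate $1/p$ of a single smoothed maximum. That rate already fails in dimension four. At any fixed non-trivial accuracy, we also show that the sharpness needed is $\Theta(n)$, whereas $O(\log n)$ suffices for a single maximum. For worst-case objectives, the lower bounds carry over to the quality of the optimised solution.

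## 1 Introduction

Monotone optimisation maximises an increasing objective subject to increasing constraints. Its standard global method, polyblock outer approximation, repeatedly projects a point along a ray onto the feasible set. Rashwan et al. (2026) proposed learning the scale factor of this projection, which they call the *radial inverse*. Their HM-RI networks are monotone and positively homogeneous by design. They replace the hard extrema of min–max networks (Sill, 1997) by power means of orders $\pm p$, which keep both properties and can be trained by gradient descent.

Proposition 4 of Rashwan et al. shows that these networks approximate every continuous radial inverse when $p$ is sufficiently large. The proof takes a soft minimum over about $\delta^{-n}$ grid points, at the cost of a factor $\delta^{-n/p}$. For Lipschitz targets, balancing this against $\delta$ gives an error bound of order $n\log p/p$. A single maximum of $n$ inputs is smoothed with error only $\log n/p$. Since small $p$ is the reason for smoothing, it is natural to ask whether a better network can close this gap.

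Earlier analyses do not answer the question. Universality proofs for log-sum-exp networks lose a logarithm of the number of units (Calafiore et al., 2018; Igel, 2024), but do not show that the loss is necessary. The closest lower bound we know is that of Samakhoana and Grimmer (2025). They show that a convex smoothing of one maximum, with unit smoothness in the sup norm, has error $\Omega(\log n)$. Lower bounds on monotone formula size (Razborov, 1990; Pitassi and Robere, 2017) do not apply directly, because our networks may be arbitrarily large.

We view a power-mean network as a limit of series–parallel electrical circuits and prove inequalities that hold for such circuits of every size. The resulting lower bounds match a new deep construction in each of $p$ and $n$ separately.

### 1.1 Contributions

All results concern relative error on $[x_{\min},1]^n$ at one constraint level, with $x_{\min}\in(0,1)$ fixed.

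- We construct deep HM-RI models with error $O(n\log\log p/p)$ for every target (Theorem 1).
- For every $n\ge10$ we construct one constraint set on which all power-mean networks have error $\Omega(\log\log p/p)$ (Theorem 2). This settles the optimal rate in $p$ in those dimensions. For $n\ge4$ we prove a worst-case bound $\Omega(\log\log\log p/p)$ (Theorem 3).
- We show that sharpness $\Theta(n)$ is necessary and sufficient for any fixed non-trivial accuracy. Below a constant multiple of $n$, networks are asymptotically no better in the worst case than a constant prediction (Theorem 4).
- We prove an entropy inequality for the gradients of series–parallel circuits that does not depend on their size (Proposition 4). It is the main tool behind the iterated logarithms.

## 2 Preliminaries

### 2.1 Radial inverses and power-mean networks

**Notation.** Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. Powers, exponentials and inequalities of vectors are coordinatewise. In particular, $u<v$ means $u_i<v_i$ for every $i$. We write $[u,v]=\{w:u\le w\le v\}$ and $\mathbf 1=(1,\dots,1)$. Unsubscripted norms are Euclidean for vectors and spectral for matrices.

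**Targets.** The radial inverse of an increasing function $g$ is $\rho_g(x,y)=\inf\{r>0:g(x/r)\le y\}$. A solver evaluates it at one level $y$. We call $\rho:\mathbb R^n_+\to\mathbb R_+$ a *target* if it is continuous, increasing, positively homogeneous and positive away from the origin. Then $\rho=\rho_g(\cdot,1)$ for $g=\rho$. The set $\mathcal G=\{\rho\le1\}$ is compact and downward closed, and its projection is $\pi_{\mathcal G}(x)=x/\rho(x)$.

**Networks.** A *$p$-network* is a finite acyclic circuit with inputs $x_1,\dots,x_n$ and gates
$$
(a_1,\dots,a_J)\mapsto\Big(\sum\nolimits_j w_ja_j^{\,r}\Big)^{1/r},\qquad w_j>0,\quad 0<|r|\le p .
$$
The weights, exponent and fan-in may differ between gates, and there is no bound on size or depth. For $p\ge1$, a non-zero HM-RI model with all sharpness parameters at most $p$ is a $p$-network once its level and instance parameters are fixed. Networks with biases or signed weights on $x$ are not included.

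**Error.** Fix $x_{\min}\in(0,1)$ and put
$$
\ell=\log(1/x_{\min}),\qquad L=p\ell .
$$
We study
$$
E_p(\rho)=\inf_{\phi}\ \max_{x\in[x_{\min},1]^n}\Big|\log\frac{\phi(x)}{\rho(x)}\Big|,\qquad E(n,p)=\sup_\rho E_p(\rho),
$$
where $\phi$ ranges over $p$-networks and $\rho$ over targets. The ratio $\phi(x)/\rho(x)$ is exactly the factor between the true and learned projections of $x$. Both errors are non-increasing in $p$. The constant prediction $\sqrt{x_{\min}}\,\rho(\mathbf 1)$ has error $\ell/2$, so we call accuracies below $\ell/2$ *non-trivial*.

### 2.2 Series–parallel functions

Write $a:b=(a^{-1}+b^{-1})^{-1}$. A function $\Phi$ on $(0,\infty)^n$ is *series–parallel* if it is computed by a finite binary tree whose leaves are $cX_i$ with $c>0$, and whose internal nodes are $+$ (*parallel*) or $:$ (*series*). Its *logarithmic form* is $F(u)=\log\Phi(e^u)$. This function is smooth and increasing, and $F(u+t\mathbf 1)=F(u)+t$.

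**Proposition 1 (Reduction).** *If $\phi$ is a $p$-network, then $X\mapsto\phi(X^{1/p})^p$ is a pointwise limit of series–parallel functions on $(0,\infty)^n$.*

This follows from the classical representation of operator means (Kubo and Ando, 1980). All proofs are in Appendix A.

## 3 The error attainable at a given sharpness

### 3.1 Dependence on the sharpness

A soft extremum over $N$ tied terms loses a factor $N^{1/p}$. Arranging the grid as a binary search in each coordinate leaves only logarithmically many terms that can accumulate.

**Theorem 1 (Deep construction).** *Let $n\ge1$, $p>0$ and $h=\lceil\log_2(1+L/n)\rceil$. Then*
$$
E(n,p)\le\frac np\,\log(2eh).
$$
*For every target, the bound is achieved by a stack of $O(nh)$ bias-free HM-RI layers with non-negative weights and sharpness $p$.*

Since $h$ grows like $\log p$, a factor $\log\log p$ remains. Our main result is that no network removes it.

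**Theorem 2 (Optimal rate).** *If $n\ge10$ and $L\ge8$, then*
$$
E(n,p)\ge\frac1p\Big(\frac16\log\log L-4\Big).
$$
*Moreover, for each $n\ge10$ there is a single target $\rho$ with*
$$
\liminf_{p\to\infty}\frac{p\,E_p(\rho)}{\log\log p}\ge\frac1{24}.
$$

For fixed $n\ge10$, the least sharpness that guarantees error $\varepsilon$ is therefore $\Theta(\varepsilon^{-1}\log\log\varepsilon^{-1})$ as $\varepsilon\to0$. A weaker obstruction appears in dimension four, which is the dimension of the main experiments of Rashwan et al.

**Theorem 3 (Dimension four).** *If $n\ge4$ and $L$ exceeds an absolute constant, then*
$$
E(n,p)\ge\frac1p\Big(\frac12\log\log\log L-2\Big).
$$

### 3.2 Dependence on the dimension

The factor $n$ in Theorem 1 is also necessary.

**Theorem 4 (Linear sharpness).** *For all $n\ge16$ and $p>0$,*
$$
E(n,p)\ge\min\Big\{\frac\ell2,\ \frac{n}{47p}\Big\}-\frac2p .
$$

By monotonicity in $p$, every $p\le 2n/(47\ell)$ has $E(n,p)\ge\ell/2-47\ell/n$. This tends to the error of a constant prediction. In the other direction, Theorem 1 gives any fixed accuracy when $p$ is a large enough multiple of $n$. For fixed $\varepsilon\in(0,\ell/2)$, the least sufficient sharpness is thus $\Theta(n)$.

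### 3.3 From approximation error to lost objective

The errors above can mislead an optimiser even when its output is projected back onto the true boundary.

**Proposition 2 (Loss of objective).** *Let $\rho$ be a target and $0<\varepsilon<E_p(\rho)$. For every $p$-network $\phi$ there is a continuous increasing objective $f$, with $\max_{\mathcal G}f>0$, such that $f$ attains its maximum over $\{\phi\le1\}$ and every maximiser $z$ satisfies*
$$
f(\pi_{\mathcal G}(z))\le e^{-2\varepsilon}\max_{\mathcal G}f .
$$

## 4 Size-independent obstructions

### 4.1 Test pairs

A *test pair* consists of finite non-empty sets $U,V\subset\mathbb R^m$ such that no $u\in U$ and $v\in V$ satisfy $u<v$. This is a real-valued version of the game of Karchmer and Wigderson (1990), in which one seeks a coordinate with $u_i\ge v_i$. The *width* of the pair is the largest value of $\max_iw_i-\min_iw_i$ over $w\in U\cup V$. Its *gap* is
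$$
\inf_F\Big(\max_VF-\min_UF\Big),
$$
where $F$ ranges over logarithmic forms of series–parallel functions.

**Proposition 3 (Test pairs give lower bounds).** *If a test pair in $\mathbb R^m$ has width at most $L$ and gap at least $\gamma$, then $E(n,p)\ge\gamma/(2p)$ for all $n\ge m$.*

### 4.2 Properties of series–parallel functions

A series–parallel function assigns to each pair of inputs a probability distribution on the coordinates.

**Proposition 4 (Coordinate distributions).** *Let $F$ be the logarithmic form of a series–parallel function. There are probability vectors $P(u,v)$ on $[n]$, and Euclidean vectors $\theta_i(u)$ with $\sum_i\|\theta_i(u)\|^2=1$, such that:*

1. **(Gradient)** $P(w,w)=\nabla F(w)$.
2. **(Factorisation)** $P_i(u,v)=e^{(u_i-v_i+F(v)-F(u))/2}\,\langle\theta_i(u),\theta_i(v)\rangle$.
3. **(Persistence)** *If $u\le w\le v$, then*
$$
\mathrm{KL}\big(P(u,v)\,\|\,\nabla F(w)\big)\le2\big(e^{F(v)-F(u)}-1\big).
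$$

Part 2 is the usual kernel decomposition of network functions (see Kalyuzhnyi-Verbovetzkii, 2003). We have not seen part 3 elsewhere. It says that if $F$ varies little on a box, however large, then the coordinates favoured by $P(u,v)$ keep some influence throughout the box. Its proof uses the method of separately convex functions (Burkholder, 1981; Aumann and Hart, 1986). The function we choose is of the kind behind the non-inequality of Ornstein (1962); see also Conti et al. (2005).

The next property is a several-variable form of exact interpolation of quadratic norms (Donoghue, 1967).

**Proposition 5 (Interpolation).** *Let $\Gamma$ be a real matrix whose rows carry points $u$ and whose columns carry points $v$ of $\mathbb R^n$. For a function $F$, let $\Gamma^F$ be obtained by multiplying each entry by $e^{(F(u)-F(v))/2}$. Write $\Gamma^{i}$ for the case $F(w)=w_i$. If $F$ is the logarithmic form of a series–parallel function, then $\|\Gamma^F\|\le\max_i\|\Gamma^i\|$.*

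### 4.3 The hard constraints

For Theorem 2 we build boxes with eight long sides and two short sides. A good approximant is nearly constant on all of them. Each box also belongs to a long chain of boxes running in one of its two short directions, and an entry of a Hadamard matrix decides which. Persistence then forces $P(u,v)$ onto the other short direction. So $P$ reproduces the Hadamard matrix, which the factorisation forbids. This last step is the standard factorisation-norm bound from communication complexity (Linial and Shraibman, 2009).

Theorem 3 uses persistence alone. Its configuration is adapted from point–rectangle incidence constructions (Basit et al., 2021; Tomon and Zakharov, 2021).

Theorem 4 applies Proposition 5 to a constraint built from a linear code. The test matrix follows the rank method of Razborov (1990), as combined with pattern matrices (Sherstov, 2011) by Pitassi and Robere (2017). We bound spectral norms in place of ranks, which makes the conclusion independent of size.

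## 5 Conclusion

At a fixed level and on a fixed box, power-mean networks of unrestricted size have optimal worst-case error $\Theta(\log\log p/p)$ in each dimension $n\ge10$. They need sharpness $\Theta(n)$ for any fixed non-trivial accuracy. Since the lower bounds hold at one level, they also restrict models that serve all levels at once. Our upper bound treats one level at a time.

The bounds are asymptotic, and their constants are too weak to explain errors at the sizes used by Rashwan et al. We have not determined the exact rate for $4\le n\le9$. The joint dependence on the two parameters is also open. For large $n$ and $L\ge n$, our lower bound on $pE(n,p)$ has order $n+\log\log L$, while our upper bound is $O(n\log\log L)$.

## A Proofs

### A.1 Proof of the reductions

*Proof of Proposition 1.* After raising all values to the power $p$, a gate becomes $(\sum_jw_jA_j^s)^{1/s}$ with $0<|s|\le1$. This is a composition of rescalings and binary gates $g_s(A,B)=(A^s+B^s)^{1/s}$.

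We use the following representation (Schilling et al., 2012, Theorem 6.2). Suppose $f\ge0$ on $(0,\infty)$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, has non-negative imaginary part on the upper half-plane, and has a finite limit at $0$. Then
$$
f(t)=\alpha+\beta t+\int_{(0,\infty)}\frac{t}{t+r}\,d\mu(r)
$$
for some $\alpha,\beta\ge0$ and a positive measure $\mu$ with $\int(1+r)^{-1}d\mu<\infty$.

For $0<s\le1$, the function $f(t)=(1+t^s)^{1/s}$ qualifies, because $0<\arg f(t)\le\arg t$ on the upper half-plane. Hence
$$
g_s(A,B)=Bf(A/B)=\alpha B+\beta A+\int\big((A/r):B\big)\,d\mu(r).
$$
Truncating and discretising $\mu$ gives series–parallel functions that converge pointwise to $g_s$. For $s<0$, use $g_s(A,B)=1/g_{-s}(1/A,1/B)$; this inversion exchanges series and parallel nodes.

Finally, increasing homogeneous functions are $1$-Lipschitz in logarithmic coordinates with the sup norm. Pointwise convergence therefore passes through finite compositions. ∎

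*Proof of Proposition 3.* Pad each point with $n-m$ copies of its last coordinate. This preserves the test-pair property, the width and the gap. Define
$$
\rho(x)=\max\Big\{\epsilon\|x\|_\infty,\ \max_{u\in U}\min_ix_ie^{-u_i/p}\Big\}.\tag{A.1}
$$
This is a target with $\rho(e^{u/p})\ge1$ on $U$. For small $\epsilon>0$, the test-pair property gives $\rho(e^{v/p})\le1$ on $V$. By the width bound, each point $e^{w/p}$ with $w\in U\cup V$ has a positive multiple in $[x_{\min},1]^n$. A $p$-network $\phi$ with error $\delta$ thus satisfies
$$
p\log\phi(e^{v/p})-p\log\phi(e^{u/p})\le2p\delta\qquad(u\in U,\ v\in V).
$$
Proposition 1 now gives $\gamma\le2p\delta$. ∎

### A.2 Proof of the deep construction

*Proof of Theorem 1.* Put $N=2^h-1$, so that $N\ge L/n$.

*A search circuit.* Take positive inputs $f_j,g_j$ indexed by a non-empty interval $I$ of at most $N$ integers. Let $m$ be a middle element of $I$, and let $I_<$ and $I_>$ be the parts on either side of it. Define recursively
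$$
S_I=(f_m:g_m)+(f_m:S_{I_<})+(g_m:S_{I_>}),
$$
omitting terms with an empty interval. The recursion has at most $h$ levels. We claim that if $f_j$ increases with $j$ and $g_j$ decreases with $j$, then $t=\max_j\min(f_j,g_j)$ satisfies
$$
\frac{t}{h+1}\le S_I\le2h\,t.\tag{A.2}
$$

For the upper bound, at each step $f_m\le t$ or $g_m\le t$. In the first case $S_I\le2t+S_{I_>}$, and in the second $S_I\le2t+S_{I_<}$.

For the lower bound, follow the intervals containing a maximising index $j$. If $j<m$, then $f_m\ge f_j\ge t$, so $1/S_I\le1/t+1/S_{I_<}$. The case $j>m$ is symmetric. When $j=m$ we have $1/S_I\le2/t$. Summing proves (A.2).

*Upward-closed grid sets.* Let $\delta=2L/N\le2n$ and $r_j=e^{-L+j\delta}$ for $j\in[N]$. For a non-empty upward-closed set $A\subseteq\{r_1,\dots,r_N\}^d$, put
$$
R_A(X)=\max_{a\in A}\min_{i\le d}X_i/a_i .
$$
We show by induction on $d$ that some series–parallel $\Phi$ satisfies
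$$
(h+1)^{1-d}R_A\le\Phi\le(2h)^{d-1}R_A .
$$
For $d=1$, the function $R_A$ is a leaf. For $d>1$, the slices $A_j=\{a':(a',r_j)\in A\}$ increase with $j$ and are non-empty on an interval $I$. Moreover,
$$
R_A=\max_{j\in I}\min(R_{A_j},X_d/r_j).
$$
Apply (A.2) with $f_j=R_{A_j}$ and $g_j=X_d/r_j$, and then replace each $f_j$ by its inductive approximation. Since $S_I$ is increasing and homogeneous in its inputs, the approximation factors multiply.

*The target.* Normalise $\rho(\mathbf 1)=1$ and put $R(X)=\rho(X^{1/p})^p$. Let $A$ be the set of grid points in dimension $n$ with $R(a)\ge1$. Monotonicity and homogeneity give $R_A\le R$.

For $X\in[e^{-L},1]^n$, the point $X/R(X)$ lies in $[e^{-L},e^L]^n$. Rounding it up to the grid gives a point of $A$ and shows that $R_A(X)\ge e^{-\delta}R(X)$. Thus $\log(\Phi/R)$ ranges over an interval of length at most $2n+2n\log(2h)$. After rescaling $\Phi$, the network $\phi(x)=\Phi(x^p)^{1/p}$ has error at most $(n/p)\log(2eh)$.

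This network has depth $O(nh)$, and its gates are multiples of two-input power means of orders $\pm p$. An HM-RI layer with two groups of two units per output can compute either mean or copy a value. The network is therefore a stack of such layers. ∎

### A.3 Proof of the series–parallel properties

*Proof of Proposition 4.* Let $\Phi_s(u)$ be the value of node $s$ at the input $e^u$. Given $u$ and $v$, walk from the root to a leaf as follows.

- At a parallel node $s$, choose the child $s'$ with probability $\Phi_{s'}(u)/\Phi_s(u)$.
- At a series node $s$, choose the child $s'$ with probability $\Phi_s(v)/\Phi_{s'}(v)$.

A leaf $\lambda$ has probability $I_u(\lambda)J_v(\lambda)$, where $I$ collects the parallel factors and $J$ the series factors. Let $P_i(u,v)$ be the total probability of the leaves that read coordinate $i$. For such a leaf, telescoping gives
$$
I_u(\lambda)/J_u(\lambda)=c_\lambda\,e^{u_i-F(u)},\tag{A.3}
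$$
where $c_\lambda$ is the weight of the leaf.

*(Gradient.)* When $u=v=w$, the transition probability from $s$ to $s'$ equals $\partial\log\Phi_s/\partial\log\Phi_{s'}$. The claim is the chain rule.

*(Factorisation.)* Let $\theta_i(u)$ have entries $\sqrt{I_u(\lambda)J_u(\lambda)}$, indexed by the leaves that read coordinate $i$. The identity follows from (A.3) applied to $u$ and to $v$.

*(Persistence.)* Run the walk for $(w,w)$. Let $Y$ be the running product, over parallel steps, of the transition probability for $u$ divided by that for $w$. Define $Z$ in the same way over series steps, using $v$. Both are martingales starting at $1$, and at most one of them changes at each step. At the leaf, $Y=I_u/I_w$ and $Z=J_v/J_w$. So $YZ$ is the likelihood ratio of the walk for $(u,v)$, and $\mathbb E[YZ]=1$.

Write $i(\lambda)$ for the coordinate read by $\lambda$. By (A.3) and $u\le w\le v$,
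$$
\begin{aligned}
\mathbb EY^2&=\sum_\lambda I_uJ_u\,e^{u_{i(\lambda)}-w_{i(\lambda)}+F(w)-F(u)}\le e^{F(w)-F(u)},\\
\mathbb EZ^2&=\sum_\lambda I_vJ_v\,e^{w_{i(\lambda)}-v_{i(\lambda)}+F(v)-F(w)}\le e^{F(v)-F(w)}.
\end{aligned}
$$

The symmetric function $B(y,z)=y^2+z^2-yz\log(y+z)$ is separately convex on $(0,\infty)^2$, because
$$
B_{yy}=2-\frac z{y+z}-\frac{z^2}{(y+z)^2}\ge0 .
$$
Jensen's inequality at each step gives $\mathbb EB(Y,Z)\ge B(1,1)=2-\log2$. Using $YZ\le(Y+Z)^2/4$, we obtain
$$
\mathbb E[YZ\log(YZ)]\le2\,\mathbb E[YZ\log(Y+Z)]-2\log2\le2(\mathbb EY^2+\mathbb EZ^2-2).
$$
The right side is at most $2(e^{F(v)-F(u)}-1)$, since $e^a+e^b\le e^{a+b}+1$ for $a,b\ge0$. The left side is the relative entropy between the two leaf distributions. Grouping leaves by coordinate can only decrease it. ∎

*Proof of Proposition 5.* Let $M=\max_i\|\Gamma^i\|$. For a function $\Psi$, let $D_U(\Psi)$ and $D_V(\Psi)$ be the diagonal matrices of its values at the row and column points. With $\Psi=e^F$, the bound $\|\Gamma^F\|\le M$ is equivalent to each of
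$$
\Gamma^\top D_U(\Psi)\,\Gamma\preceq M^2D_V(\Psi),\qquad
\Gamma\,D_V(1/\Psi)\,\Gamma^\top\preceq M^2D_U(1/\Psi).
$$
The bound holds at the leaves. Parallel nodes add $\Psi$ and so preserve the first form. Series nodes add $1/\Psi$ and so preserve the second. ∎

### A.4 Consequences for boxes in a test pair

Fix a test pair in $\mathbb R^m$ and a logarithmic form $F$, and put
$$
\Delta=1+\max_VF-\min_UF .
$$
For $u\in U$ and $v\in V$ with $u\le v$, let $\eta_i(u,v)$ be the minimum of $\partial_iF$ on $[u,v+\mathbf 1]$. If such a pair exists, then $\Delta\ge1$. On the union of these enlarged boxes, $F$ varies by at most $\Delta$. We use three consequences.

**Long sides.** Integrating $\partial_iF$ along a side of the box gives
$$
(v_i-u_i)\,\eta_i(u,v)\le\Delta.\tag{A.4}
$$

**Chains.** Suppose that distinct integer points $w^j\in[u^j,v^j]$ differ only in coordinate $i$. The segments $[w^j,w^j+e_i]$ lie on one line and have disjoint interiors. Since $F$ is increasing,
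$$
\sum\nolimits_j\eta_i(u^j,v^j)\le\Delta.\tag{A.5}
$$

**Persistence.** A distribution on $[m]$ has entropy at most $\log m$, and every partial derivative of $F$ is at most $1$. Part 3 of Proposition 4 therefore gives
$$
P_i(u,v+\mathbf 1)\,\log\frac1{\eta_i(u,v)}\le2e^\Delta-2+\log m,\tag{A.6}
$$
with the convention $0\cdot\infty=0$.

### A.5 Proof of the optimal rate

*Proof of Theorem 2.* Let $k$ be a power of two and put $q=2^k$. Let $H\in\{\pm1\}^{k\times k}$ be a Hadamard matrix, so that $\|H\|=\sqrt k$.

*The construction.* Consider arrays $y\in\{0,\dots,q-1\}^{k\times k}$. Reading entries as base-$q$ digits, most significant first, gives the following integers in $[0,2^{k^3})$:

- $N_1(y)$ and $N_2(y)$ read $y$ row by row, from the top and from the bottom respectively;
- $N_3(y)$ and $N_4(y)$ read $y$ column by column, from the left and from the right;
- $t_+(y)$ and $t_-(y)$ read, in a fixed order, only the entries where $H$ equals $+1$ and $-1$ respectively.

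Put $R=(N_1,-N_1,N_2,-N_2)$ and $K=(N_3,-N_3,N_4,-N_4)$. Let $R_a(y)$ be the coordinatewise minimum of $R$ over the arrays that agree with $y$ outside row $a$. Let $K^b(y)$ be the coordinatewise maximum of $K$ over the arrays that agree with $y$ outside column $b$. The sets $U,V\subset\mathbb R^{10}$ consist of all points
$$
\begin{aligned}
u(y,a)&=\big(t_+(y),\ t_-(y),\ qR_a(y),\ qK(y)\big),\\
v(y,b)&=\big(t_+(y),\ t_-(y),\ q(R(y)+\mathbf 1),\ q(K^b(y)+\mathbf 1)\big).
\end{aligned}
$$
We name the first two coordinates $+$ and $-$, and call the other eight *long*. All coordinates have absolute value at most $2^{k^3+k}$.

*This is a test pair.* Suppose $u(y,a)<v(y',b)$. By integrality, $R_a(y)\le R(y')$. So $N_1(y')$ lies between the values of $N_1$ at two arrays that agree with $y$ outside row $a$. Those two values share the leading digits from the rows above $a$. Hence $y'$ agrees with $y$ in those rows. Using $N_2$, the same holds for the rows below $a$.

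Likewise, $K(y)\le K^b(y')$ shows that $y$ and $y'$ agree outside column $b$. They therefore differ at most in the entry $(a,b)$. One of $t_+$ and $t_-$ ignores that entry, which contradicts strict inequality in its coordinate.

*Nine derivatives are small.* Fix $F$ and use the notation of Appendix A.4. For all $y,a,b$ we have $u(y,a)\le v(y,b)$, with a difference of at least $q$ in each long coordinate. Write $\eta_i(y,a,b)$ for the minimum derivatives on the corresponding enlarged box. By (A.4), $\eta_i(y,a,b)\le\Delta/q$ for every long coordinate $i$.

Now fix $(a,b)$ and all entries of $y$ except $y_{ab}$. The point
$$
\big(t_+(y),\ t_-(y),\ qR_a(y),\ qK^b(y)\big)
$$
lies in $[u(y,a),v(y,b)]$. As $y_{ab}$ runs through its $q$ values, this point moves only in the coordinate named by the sign $H_{ab}$, and it takes distinct integer values there. By (A.5), the average of $\eta_{H_{ab}}(y,a,b)$ over all arrays $y$ is at most $\Delta/q$.

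Summing over $(a,b)$, we find a single array $y$ such that
$$
\eta_i(y,a,b)\le k^2\Delta/q\qquad\text{for all }a,b\text{ and all }i\ne-H_{ab}.\tag{A.7}
$$
Fix this $y$. Abbreviate $u_a=u(y,a)$, $v_b=v(y,b)+\mathbf 1$ and $P^{ab}=P(u_a,v_b)$.

*The distributions reproduce $H$.* We claim that $e^\Delta>k/216$. Suppose not. Since $\Delta\ge1$, we then have $k>216$ and $\Delta\le k$. The bound in (A.7) is therefore at most $k^32^{-k}\le e^{-k/2}$.

The right side of (A.6) is at most $3e^\Delta$ for $m=10$. So each of the nine coordinates $i\ne-H_{ab}$ has $P_i^{ab}\le6e^\Delta/k\le1/36$. The remaining coordinate has probability at least $3/4$. It follows that
$$
\sum_{a,b}H_{ab}\big(P^{ab}_--P^{ab}_+\big)\ge k^2/2.\tag{A.8}
$$

*The factorisation forbids this.* For $i\in\{+,-\}$, the $i$th coordinate of $u_a-v_b$ equals $-1$ for all $a,b$. Also $F(v_b)-F(u_a)\le\Delta$ for all $a,b$. Part 2 of Proposition 4 thus gives $P_i^{ab}=\langle\xi_a,\zeta_b\rangle$ for vectors satisfying $\max_a\|\xi_a\|\max_b\|\zeta_b\|\le e^{\Delta/2}$. Hence
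$$
\Big|\sum_{a,b}H_{ab}P_i^{ab}\Big|\le\|H\|\Big(\sum_a\|\xi_a\|^2\Big)^{1/2}\Big(\sum_b\|\zeta_b\|^2\Big)^{1/2}\le k^{3/2}e^{\Delta/2}.
$$
Together with (A.8), this gives $e^\Delta\ge k/16$, a contradiction. The claim follows, and the gap is at least $\log(k/216)-1$.

*Choice of $k$.* For $L\ge8$, take the largest power of two $k\ge1$ with $k^3+k+1\le\log_2L$. The pair then lies in $[-L/2,L/2]^{10}$. By maximality, $\log L<11k^3$. The gap is therefore at least
$$
\tfrac13\log\log L-\tfrac13\log11-\log216-1\ \ge\ \tfrac13\log\log L-8 .
$$
Proposition 3 proves the first assertion.

*A single target.* For each $j\ge3$ with $9\cdot2^{-j}\le\ell$, take the pair above with $2^j$ in place of $L$. Scale it by $4^{-j}$ and translate it by $2^{-j}(4,-4,0,\dots,0)$. This copy lies in a cube of half-side $2^{-j-1}$. Points in different copies are ordered oppositely in the first two coordinates. So the unions $U_\infty$ and $V_\infty$ still contain no pair with $u<v$.

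Pad the points to dimension $n$ as before, and put
$$
\rho(x)=\max\Big\{\epsilon\|x\|_\infty,\ \sup_{u\in U_\infty}\min_ix_ie^{-u_i}\Big\}.
$$
Both unions are bounded. So $\rho$ is a target, and for small $\epsilon>0$ it satisfies $\rho(e^u)\ge1\ge\rho(e^v)$ for $u\in U_\infty$ and $v\in V_\infty$. Each of these points $e^u,e^v$ has a positive multiple in $[x_{\min},1]^n$.

Given a large $p$, let $j=\lceil\log_4p\rceil$. Every $p$-network is a $4^j$-network, and the translation only rescales its inputs. The argument of Proposition 3, applied to copy $j$ at sharpness $4^j$, gives
$$
E_p(\rho)\ge4^{-j}\Big(\tfrac16\log\log2^j-4\Big).
$$
Since $4^j\le4p$ and $\log\log2^j=\log\log p+O(1)$, the second assertion follows. ∎

### A.6 Proof of the bound in dimension four

*Proof of Theorem 3.* Let $k\ge2$ and $q=k+1$. For $\sigma\in[k]^k$, put $\tau_j=q-\sigma_j\in[k]$ and
$$
A_t(\sigma)=\sum_{j\le t}\sigma_jq^{k-j},\qquad B_t(\sigma)=\sum_{j>t}\tau_jq^{j-1}.
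$$
Write $A=A_k$ and $B=B_0$. For $t\in[k]$, define
$$
u(\sigma,t)=k\,(A,\,-B_t,\,-A,\,B_t),\qquad v(\sigma,t)=k\,(A,\,-B_t,\,-A_{t-1},\,B).
$$
The sets of these points have width at most $2kq^k$.

*This is a test pair.* The inequality $u(\sigma,t)<v(\sigma',t')$ means
$$
A_{t'-1}(\sigma')<A(\sigma)<A(\sigma'),\qquad B_{t'}(\sigma')<B_t(\sigma)<B(\sigma').
$$
The first chain gives $\sigma_j=\sigma'_j$ for $j<t'$. By the second, $B_t(\sigma)$ has digits $\tau'_j$ in the positions $j>t'$, and a non-zero digit in some position $j\le t'$. Hence $t<t'$, $\sigma_j=\sigma'_j$ for $j>t'$, and $\tau_{t'}\le\tau'_{t'}$. So $\sigma$ and $\sigma'$ agree outside position $t'$, and $\sigma_{t'}\ge\sigma'_{t'}$. This contradicts $A(\sigma)<A(\sigma')$.

*The gap.* Fix $F$. Each pair $(\sigma,t)$ defines a box, since $u(\sigma,t)\le v(\sigma,t)$. Label it with a coordinate $i$ for which $P_i(u,v+\mathbf 1)\ge1/4$. By (A.6), this coordinate has $\eta_i\ge\eta:=\exp(-8e^\Delta)$. One of three cases holds.

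- Some label is $3$ or $4$. Those sides have length at least $k$, so (A.4) gives $k\eta\le\Delta$.
- At least half the labels are $2$. Then some $\sigma$ has at least $k/2$ values of $t$ with this label. The points $k(A,-B_t,-A,B)$ lie in their boxes, are distinct, and differ only in coordinate $2$. So (A.5) gives $k\eta/2\le\Delta$.
- At least half the labels are $1$. Then, for some $t$ and some choice of $(\sigma_j)_{j\ne t}$, at least $k/2$ values of $\sigma_t$ have this label. The points $k(A,-B_t,-A_{t-1},B_t)$ lie in their boxes, are distinct, and differ only in coordinate $1$. Again $k\eta/2\le\Delta$.

In all cases $k\le2\Delta\exp(8e^\Delta)\le\exp(9e^\Delta)$. The gap is thus at least $\log\log k-\log9-1$.

Take $k$ maximal with $2k(k+1)^k\le L$. Then $\log\log k=\log\log\log L+o(1)$. Since $(1+\log9)/2<2$, Proposition 3 completes the proof. ∎

### A.7 Proof of linear sharpness

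*Proof of Theorem 4.* Let $d=\lfloor n/16\rfloor$, $m=2d$ and $\Sigma=\mathbb F_2^3$. For $c\in\Sigma^m$ and $S\subseteq[m]$, let $c_S$ be $c$ with its symbols outside $S$ set to zero. For an $\mathbb F_2$-linear code $C\subseteq\Sigma^m$, let $C[S]$ be the subcode supported in $S$.

*The code.* Let $C$ be the kernel of a uniformly random $3d\times6d$ binary matrix, so that $|C|\ge2^{3d}$. For $|S|=d$, the sizes $|C[S]|$ and $|C[S^c]|$ depend on disjoint sets of columns, and each has expectation below $2$. We may therefore fix $C$ with
$$
\sum_{|S|=d}|C[S]|\,|C[S^c]|\le4\binom{2d}{d}\le2^{2d+1}.\tag{A.9}
$$

*The test pair.* Index $16d$ coordinates by $(j,\alpha)\in[m]\times\Sigma$. Let $\mathcal B$ be the set of pairs $(y,\beta)$ with $y\in C^\perp$ and $\beta\in\mathbb F_2^m$ of odd weight. For $c\in C$ and $(y,\beta)\in\mathcal B$, put
$$
u^c_{j,\alpha}=\begin{cases}0,&\alpha=c_j,\\-L,&\text{otherwise},\end{cases}
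\qquad
v^{y,\beta}_{j,\alpha}=\begin{cases}0,&\langle\alpha,y_j\rangle\ne\beta_j,\\L,&\text{otherwise}.\end{cases}
$$
The bits $z_j=\langle c_j,y_j\rangle+\beta_j$ sum to $1$ in $\mathbb F_2$. So some $z_j$ equals $1$, and both points vanish in the coordinate $(j,c_j)$. We thus have a test pair of width at most $L$.

*The test matrix.* Define matrices on $C\times\mathcal B$ by
$$
\chi_S=(-1)^{\sum_{j\in S}z_j},\qquad\Gamma=\sum_{|S|\le d}\chi_S,\qquad T_j=\sum_{|S|=d,\ j\notin S}\chi_S .
$$
For $0<|S|<m$, the average of $\chi_S$ over $\beta$ is zero. The entries of $\Gamma$ therefore have mean $1$, and
$$
\|\Gamma\|^2\ge|C||\mathcal B|\ge2^{3d}|\mathcal B| .
$$
On entries with $z_j=1$, the terms for $S$ and $S\cup\{j\}$ cancel whenever $j\notin S$ and $|S|<d$. So $\Gamma=T_j$ on those entries.

In $T_jT_j^\top$, the cross terms with $S\ne S'$ vanish on summing over $\beta$, because $S\triangle S'$ is non-empty and omits $j$. Summing over $y\in C^\perp$ then gives
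$$
(T_jT_j^\top)_{c,c'}=|\mathcal B|\sum_{|S|=d,\ j\notin S}\mathbb 1\big[(c+c')_S\in C\big].
$$
Exactly $|C[S]||C[S^c]|$ codewords $c$ have $c_S\in C$. By (A.9), this symmetric non-negative matrix has row sums at most $2^{2d+1}|\mathcal B|$. Hence
$$
\|T_j\|\le2^{(1-d)/2}\|\Gamma\|.\tag{A.10}
$$

*Interpolation.* Fix $i=(j,\alpha)$, and split $\Gamma^i$ into four blocks according to the values of $u_i$ and $v_i$.

- The block with $u_i=v_i=0$ has $z_j=1$ throughout, so it is a submatrix of $T_j$.
- Two blocks carry the factor $e^{-L/2}$. They occupy disjoint rows and columns, so together they have norm at most $e^{-L/2}\|\Gamma\|$.
- The last block has norm at most $e^{-L}\|\Gamma\|$.

Let $F$ be a logarithmic form and put $\gamma=\max_VF-\min_UF$. Removing the diagonal scalings gives $\|\Gamma\|\le e^{\gamma/2}\|\Gamma^F\|$. Proposition 5 and (A.10) now yield
$$
e^{-\gamma/2}\le\sqrt2\cdot2^{-d/2}+2e^{-L/2}.
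$$
Using $d\ge n/16-1$, we obtain
$$
\frac\gamma2\ge\min\Big\{\frac{d\log2}2,\frac L2\Big\}-\log(2+\sqrt2)\ge\min\Big\{\frac n{47},\frac L2\Big\}-2 .
$$
Proposition 3 completes the proof. ∎

### A.8 Proof of the loss of objective

*Proof of Proposition 2.* Positive multiples of $\phi$ are $p$-networks. The ratio between the largest and smallest values of $\phi/\rho$ on the box is therefore at least $e^{2E_p(\rho)}$. Put $\kappa=e^{-2\varepsilon}$. By homogeneity, there are positive vectors $a,b$ with $\rho(a)=\rho(b)=1$ and $\phi(b)<\kappa\,\phi(a)$. Define
$$
m_a(z)=\min_i\frac{z_i}{a_i},\qquad m_b(z)=\min_i\frac{z_i}{b_i},\qquad f=\max\{m_a,\kappa m_b\}.
$$

On $\{\phi\le1\}$, monotonicity and homogeneity give $m_a\le1/\phi(a)<\kappa/\phi(b)$ and $m_b\le1/\phi(b)$. So the maximum of $f$ there is $\kappa/\phi(b)$, and it is attained at $b/\phi(b)$. Every maximiser $z$ satisfies $f(z)=\kappa m_b(z)\le\kappa\rho(z)$. Thus $f(\pi_{\mathcal G}(z))=f(z)/\rho(z)\le\kappa$, whereas $\max_{\mathcal G}f\ge f(a)\ge1$. ∎
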